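# The Radon–Nikodým property and Klee's farthest point question for generic norms

Claude

*Autonomous unpublished manuscript*

**Abstract** Klee asked whether a bounded set with exactly one farthest point from each point of a normed space must be a singleton. By a recent construction, the answer is negative in infinite-dimensional Hilbert space. It is shown that, on every infinite-dimensional real Banach space with the Radon–Nikodým property, separable or not, the answer is affirmative for a residual set of equivalent norms. For these norms, a nonempty closed bounded set either has the farthest distance function of a ball, or has exactly two farthest points from each point of an unbounded set. Moreover, every closed bounded set with more than one point has at least two farthest points from some point. The existence of one equivalent norm with the latter property characterizes the Radon–Nikodým property. As a consequence, the Hilbert norm is a limit of uniformly convex and uniformly smooth norms for which Klee's question has an affirmative answer.

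**Mathematics Subject Classification** Primary 46B20 · 41A65; Secondary 46B03 · 46B22 · 54E52

## 1 Introduction

Let $X$ be a real Banach space and let $N$ be an equivalent norm on $X$. For a nonempty bounded set $S\subset X$ and $x\in X$, put

$$\Delta_S(x):=\sup_{s\in S}N(x-s),\qquad Q_S(x):=\{s\in S: N(x-s)=\Delta_S(x)\}.$$

The set $S$ is *uniquely remotal* when $Q_S(x)$ is a singleton for all $x\in X$. In his 1961 study of Chebyshev sets, V. Klee [14] raised the following question:

*Is every uniquely remotal set a singleton?*

The answer is affirmative for compact sets [14], and in finite dimensions and for certain special norms [1]. Bosznay [5] showed that every normed space has equivalent norms for which it is affirmative. We refer to [4] for a survey, and to [19] for a statement concerning $\ell_1$.

In Hilbert space the question is tied to the convexity of Chebyshev sets [2,14]. Jourani, Thibault and Zagrodny [12] recovered this link through the Klee envelope. They also showed that, under a rotundity condition called NSLUC, a closed bounded set and its closed convex hull have the same farthest points. Recently Bardamov and Skvortsov [3] constructed in $\ell_2$ a Chebyshev set whose complement is nonempty, bounded and convex. The classical inversion turns it into a uniquely remotal set which is not a singleton, see Remark 1.

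One may then suspect that every sufficiently round norm in infinite dimensions admits a counterexample. We shall see that the Hilbert norm is, on the contrary, exceptional. If $X$ is infinite-dimensional and has the Radon–Nikodým property (RNP), then the following hold for a residual set of equivalent norms $N$:

1. Every uniquely remotal set, closed or not, is a singleton;
2. Every closed bounded set with more than one point has at least two farthest points from some point;
3. For every nonempty closed bounded set $S$, either $\Delta_S=r+N(\cdot-c)$ for some $c\in X$ and $r\ge0$, or the points having exactly two farthest points in $S$ form an unbounded set.

See Theorems 1 and 2. The second and third assertions do not presuppose that farthest points exist, and the second one characterizes the RNP, see Theorem 3.

A residual set of norms can be intersected with other residual sets. Hence, on a superreflexive space, the above norms can be taken uniformly convex and uniformly smooth, see Corollary 1. We know of no earlier infinite-dimensional uniformly convex Banach space in which Klee's question was answered affirmatively.

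The proof has two parts. In Sects. 3 and 4 we show that, for a generic norm, a tie between two well separated parts of a closed set produces a point with exactly two farthest points. This uses norms with property $\beta$ of Lindenstrauss [16] (see also Partington [17]), transfinite slicing in the spirit of [8,9], and the outward displacement from Lau's proof in [15]. In Sects. 5 and 6 we show that a set without distant ties has the farthest distance function of a ball. The mechanism there is the one behind the indecomposability of simplicial polytopes [18].

## 2 Background

From now on $(X,\|\cdot\|)$ is an infinite-dimensional real Banach space, with closed unit ball $\mathbb B_X$, unit sphere $\mathbb S_X$ and dual $X^*$. A bounded set $\Phi\subset X^*$ is *norming* if $\sup_{\varphi\in\Phi}|\varphi(\cdot)|$ is an equivalent norm. A function is *linear on a cone* if it agrees there with a linear functional. For a nonempty bounded set $S$ we write

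$$h_S(b):=\sup_{s\in S}b(-s),\qquad b\in X^*.$$

The set $\mathcal N$ of equivalent norms on $X$, with the metric $d(N,M):=\sup_{\mathbb B_X}|N-M|$, is a Baire space [7, Sect. II.4]. The dual norm of $N$ is $N^*$. We recall Helly's lemma: if $E\subset X^*$ is finite-dimensional and $\eta>0$, then each linear form on $E$ majorized by $N^*$ is the evaluation at some $w\in X$ with $N(w)\le1+\eta$.

In the Banach–Mazur game, two players alternately choose nonempty open sets $\mathcal U_1\supset\mathcal V_1\supset\mathcal U_2\supset\cdots$ in $\mathcal N$. A set $\mathcal G$ is residual whenever the second player has a strategy ensuring $\bigcap_k\mathcal V_k\subset\mathcal G$ [13, Theorem 8.33].

A functional $g$ *strongly exposes* a closed bounded set $K$ at $y$ if every maximizing sequence for $g$ in $K$ converges to $y$. The support function of $K$ is then Fréchet differentiable at $g$, with derivative $y$. We need two facts on the RNP.

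(R1) If $X$ has the RNP, the functionals strongly exposing a given nonempty closed bounded convex set are dense in $X^*$, see [6].

(R2) If $X$ fails the RNP, there are a nonempty closed bounded convex set $K$ and $\varepsilon>0$ such that $K=\overline{\rm co}\,(K\setminus(F+\varepsilon\mathbb B_X))$ for every finite set $F\subset K$, see [6,11].

## 3 Faceted norms

In this section we show that a generic norm is very well approximated by norms with uniformly isolated facets.

**Definition 1** A *$\beta$-set with gap* $\gamma\in(0,1]$ is a set $A=\{\pm a_i:i\in I\}\subset X^*$, given together with vectors $e_i\in X$, such that $M_A:=\sup_i|a_i(\cdot)|$ belongs to $\mathcal N$ and

$$a_i(e_i)=1,\qquad |a_j(e_i)|\le1-\gamma\quad(j\ne i).$$

For $a=\pm a_i$ we put $e_a:=\pm e_i$. Thus $M_A(e_a)=M_A^*(a)=1$, and $b(e_a)\le1-\gamma$ for all $b\in A\setminus\{a\}$.

Partington [17] proved that $\beta$-sets always exist. We need to prescribe their position.

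**Lemma 1** *Let $L\in\mathcal N$, let $F\subset X^*$ be a symmetric set with $L=\sup_{f\in F}f$, and let $\eta>0$. There is a $\beta$-set $A\subset F+\eta\mathbb B_{X^*}$ with $d(M_A,L)\le\eta$.*

*Proof* As $\eta$ is arbitrary, we may assume $L=\|\cdot\|$. Fix $0<\theta<\min(\eta,1)/3$. Let $(d_\alpha)_{\alpha<\kappa}$ be dense in $\mathbb S_X$, where $\kappa$ is the density character of $X$. By recursion we discard some indices, and define $x_\alpha\in\mathbb S_X$ and $a_\alpha\in(1+\theta)\mathbb B_{X^*}$ for the retained ones.

Discard $\alpha$ if $|a_\beta(d_\alpha)|>1-3\theta$ for some retained $\beta<\alpha$. Otherwise, note that the earlier vectors $x_\beta$ span a nondense subspace. Take $r_\alpha\in\mathbb S_{X^*}$ vanishing on it, with $r_\alpha(d_\alpha)\ge0$, and $w\in\mathbb S_X$ with $r_\alpha(w)\ge1/2$. The normalization $x_\alpha$ of $d_\alpha+\theta w$ satisfies $\|x_\alpha-d_\alpha\|\le2\theta$ and $r_\alpha(x_\alpha)\ge\theta/3$. Choose $f\in F$ with $f(x_\alpha)\ge1-\theta^2/6$ and put $a_\alpha:=f+\theta r_\alpha$. Then $a_\alpha(x_\alpha)\ge1+\theta^2/6$.

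Let $\beta\neq\alpha$ be retained indices. If $\beta>\alpha$, then $r_\beta(x_\alpha)=0$, so $|a_\beta(x_\alpha)|\le1$. If $\beta<\alpha$, then

$$|a_\beta(x_\alpha)|\le1-3\theta+2\theta(1+\theta)\le1.$$

Further, $\sup_\beta|a_\beta(d_\alpha)|\ge1-3\theta$ for every $\alpha$, retained or not. So $A:=\{\pm a_\alpha\}$, with the vectors $x_\alpha/a_\alpha(x_\alpha)$, is as required. □

The next lemma is the only place where (R1) is used.

**Lemma 2** *Assume that $X$ has the RNP. There are an ordinal $\lambda$ and functionals $(f_\alpha)_{\alpha<\lambda}$ such that, with*

$$q_\mu:=\sup\{|f_\beta(\cdot)|:\beta\le\mu,\ \beta<\lambda\}\qquad(\mu\le\lambda),$$

*one has $q_\lambda=\|\cdot\|$, and for each $\alpha<\lambda$ there is $\eta_\alpha>0$ with*

$$\operatorname{diam}\{y\in\mathbb S_X: f_\alpha(y)\ge\tfrac12,\ f_\alpha(y)\ge q_\alpha(y)-\eta_\alpha\}\le1-\|f_\alpha\|.\tag{1}$$

*Proof* Given $f_\beta\in\mathbb B_{X^*}$ for $\beta<\alpha$, let $C_\alpha\supset\mathbb B_X$ be the unit ball of the norm

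$$p_\alpha:=\max\Big(\tfrac12\|\cdot\|,\ \sup_{\beta<\alpha}|f_\beta(\cdot)|\Big).$$

Suppose $C_\alpha\ne\mathbb B_X$. By (R1), some $x^*\in\mathbb S_{X^*}$ strongly exposes $C_\alpha$ and has $m:=\sup_{C_\alpha}x^*>1$. Take $c\in[\frac{1+m}2,m)$ such that the slice $\{y\in C_\alpha:x^*(y)\ge2c-m\}$ has diameter at most $\frac{m-1}{2(m+1)}$. Put $f_\alpha:=x^*/c$ and $\eta_\alpha:=\frac{m-c}{2c}$.

If $y$ belongs to the set in (1), then $\frac12\le p_\alpha(y)\le f_\alpha(y)+\eta_\alpha$. Hence $y':=y/p_\alpha(y)$ satisfies $f_\alpha(y')\ge1-2\eta_\alpha$, so it lies in the slice. Also $\|y'\|\ge1$, and normalization is $2$-Lipschitz on such vectors. The diameter in (1) is therefore at most $\frac{m-1}{m+1}\le1-\|f_\alpha\|$.

The sets $C_\alpha$ decrease strictly, so $C_\lambda=\mathbb B_X$ for some $\lambda$. This gives $q_\lambda=\|\cdot\|$. □

**Definition 2** A norm $N\in\mathcal N$ is *faceted* by the $\beta$-sets $(A_k)_{k\ge1}$, with gaps $\gamma_k$ and norms $M_k:=M_{A_k}$, if there are reals $\sigma_k>0$ such that, with

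$$\psi_{k,a}(y):=a(y)-\sup_{b\in A_k\setminus\{a\}}b(y)-\sigma_k\|y\|\qquad(a\in A_k),$$

the following hold:

(F1) $d(N,M_k)\le\sigma_k$ for all $k$, and $\sigma_k/\gamma_k^2\to0$;

(F2) A sequence $(y_n)$ in $\mathbb S_X$ converges provided that, for infinitely many $k$, there is $a\in A_k$ with $\psi_{k,a}(y_n)>0$ for all large $n$.

We say that $N$ is *faceted* if such a sequence $(A_k)$ exists.

The next proposition shows that faceted norms are generic. It also allows further generic conditions which depend on the sets $A_k$.

**Proposition 1** *Assume that $X$ has the RNP, and let a residual set $\mathcal R(A)\subset\mathcal N$ be assigned to each $\beta$-set $A$. Then the norms $N$ which are faceted by some sequence $(A_k)$ with $N\in\bigcap_k\mathcal R(A_k)$ form a residual set.*

*Proof* Choose dense open sets $\mathcal O_l(A)$ with $\bigcap_l\mathcal O_l(A)\subset\mathcal R(A)$. Fix a map $\pi:\{1,2,\dots\}\to\{0,1,\dots\}$ which satisfies $\pi(k)<k$ and takes each value infinitely often. We use the notation of Lemma 2.

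*The strategy.* At move $k$ the second player selects a $\beta$-set $A_k$ and $\sigma_k\in(0,1]$. To each $a\in A_k$ the player attaches a predecessor $a^-\in A_{k-1}$, an ordinal $\alpha(a)<\lambda$ and a functional $\varphi(a)\in\{\pm f_{\alpha(a)}\}$. The data attached to $-a$ will be $-a^-$, $\alpha(a)$ and $-\varphi(a)$. We start with $A_0:=\mathbb S_{X^*}$, $M_0:=\|\cdot\|$, $\sigma_0:=1$, and $\alpha(a):=\lambda$ on $A_0$.

Given $\mathcal U_k$, let $\mathcal U_k'$ be its intersection with the sets $\mathcal O_l(A_j)$, $1\le j,l<k$, and take $L\in\mathcal U_k'$. For $b\in A_{k-1}$, let $\mu(b)$ be the ordinal attached to the ancestor of $b$ in $A_{\pi(k)}$; this ancestor is $b$ itself if $\pi(k)=k-1$. Consider the norm

$$L':=L+\varepsilon\sup_{b\in A_{k-1}}\big(b+\varepsilon q_{\mu(b)}\big),$$

where $0<\varepsilon\le\sigma_{k-1}/4$ is so small that all norms within $\varepsilon^3$ of $L'$ lie in $\mathcal U_k'$. This norm is the supremum of the symmetric set of functionals

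$$x^*+\varepsilon b+\varepsilon^2f,\qquad L^*(x^*)\le1,\quad b\in A_{k-1},\quad f=\pm f_\alpha,\quad\alpha\le\mu(b),\ \alpha<\lambda.$$

Apply Lemma 1 to this set, with $\eta=\varepsilon^3$, to get $A_k$. For each pair $\pm a$ in $A_k$, choose a functional of the above form within $\varepsilon^3$ of $a$, and put $a^-:=b$, $\alpha(a):=\alpha$, $\varphi(a):=f$. Finally set $\sigma_k:=\min(\varepsilon^3,\gamma_k^2/k)$ and play

$$\mathcal V_k:=\{N\in\mathcal U_k':d(N,M_k)<\sigma_k\}.$$

Every $N\in\bigcap_k\mathcal V_k$ satisfies (F1) and lies in all the sets $\mathcal R(A_k)$.

*Verification of* (F2). Put $\Theta_k(a):=\{y\in\mathbb S_X:a(y)\ge M_k(y)-\sigma_k\}$. For $k\ge1$ and $y\in\Theta_k(a)$, the functional chosen for $a$ is at least $L'(y)-3\varepsilon^3$ at $y$. Therefore

$$a^-(y)+\varepsilon\varphi(a)(y)\ge\sup_{b\in A_{k-1}}\big(b(y)+\varepsilon q_{\mu(b)}(y)\big)-3\varepsilon^2.$$

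This gives $a^-(y)\ge M_{k-1}(y)-4\varepsilon$. Taking $b=a^-$ also gives $\varphi(a)(y)\ge q_{\mu(a^-)}(y)-3\varepsilon$. Thus

$$\Theta_k(a)\subset\Theta_{k-1}(a^-),\qquad \varphi(a)\ge q_{\mu(a^-)}-\sigma_{k-1}\ \text{ on }\Theta_k(a).\tag{2}$$

Let $(y_n)$ be as in (F2), with witnesses $a_k\in A_k$ for infinitely many $k$. A unit vector $y$ with $\psi_{k,a}(y)>0$ lies in $\Theta_k(a)$ and in no other set $\Theta_k(b)$. By (2), each witness is therefore an ancestor of all later ones. So the witnesses extend to a sequence $(a_k)_{k\ge0}$ with $a_k^-=a_{k-1}$, and for each $k$ we have $y_n\in\Theta_k(a_k)$ for large $n$. Writing $\alpha_k:=\alpha(a_k)$ and $\varphi_k:=\varphi(a_k)$, we obtain for $k\ge1$

$$\alpha_k\le\alpha_{\pi(k)},\qquad\varphi_k(y_n)\ge q_{\alpha_{\pi(k)}}(y_n)-\sigma_{k-1}\quad\text{for large }n.\tag{3}$$

Fix $t\in(\frac12,1)$ and let $J:=\{k\ge1:\liminf_n\varphi_k(y_n)>t\}$. By (3), $J$ contains all large $k$ with $\pi(k)=0$. Take $j\in J$ with $\alpha_j$ minimal. Since $q_{\alpha_j}\ge\varphi_j$, every large $k$ with $\pi(k)=j$ belongs to $J$, and hence has $\alpha_k=\alpha_j$. Take such a $k$ with $\sigma_{k-1}\le\eta_{\alpha_j}$. By (3) and (1), a tail of $(y_n)$ has diameter at most $1-\|f_{\alpha_j}\|\le1-t$. So $(y_n)$ is a Cauchy sequence. □

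## 4 Attainment on equidistant sets

Theorems of Lau's type ([15], [12, Theorem 1]) provide farthest points from a residual subset of $X$. We need them on the set where two farthest distances agree, which is usually nowhere dense.

**Proposition 2** *Let $N$ be faceted, let $S_1,S_2$ be nonempty closed bounded sets, and write $\Delta_l:=\Delta_{S_l}$. Let $U$ be a bounded open set and $c>0$, and assume that*

$$N(2x-s_1-s_2)\le\Delta_1(x)+\Delta_2(x)-c\qquad(x\in U,\ s_1\in S_1,\ s_2\in S_2).\tag{4}$$

*Then $Q_{S_1}(x)$ and $Q_{S_2}(x)$ are both singletons for all $x$ in a dense $G_\delta$ subset of $E:=\{x\in U:\Delta_1(x)=\Delta_2(x)\}$.*

*Proof* Let $O_m$ be the set of $x\in U$ for which there are $k\ge m$, $a\in A_k$ and $\varepsilon>0$ such that

$$s\in S_1,\quad N(x-s)\ge\Delta_1(x)-\varepsilon\quad\Longrightarrow\quad\psi_{k,a}(x-s)\ge\varepsilon.$$

All the functions involved are Lipschitz, so $O_m$ is open. Let $x\in\bigcap_mO_m$ and let $(s_n)$ be a maximizing sequence for $\Delta_1(x)$. By (F2) the directions of $x-s_n$ converge. Since $N(x-s_n)$ converges too, so does $(s_n)$. Hence $Q_{S_1}(x)$ is a singleton.

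The space $E$ is a Baire space, and $S_1,S_2$ play symmetric roles. It thus suffices to prove that each $O_m\cap E$ is dense in $E$.

Fix $x_0\in E$ and $0<\delta\le c/2$ such that the closed $N$-ball of radius $4\delta$ about $x_0$ lies in $U$. Let $R>0$ bound $\|x-s\|$ for $x\in U$ and $s\in S_1\cup S_2$. By (F1) there is $k\ge m$ such that, with $\gamma:=\gamma_k$ and $\omega:=R\sigma_k$,

$$N\le2M_k\quad\text{and}\quad56\,\omega<\gamma^2\delta.$$

Put $G:=\Delta_1-\Delta_2$. Given $x$ with $N(x-x_0)\le2\delta$, choose $s\in S_1$ and $a\in A_k$ with $a(x-s)\ge\Delta_1(x)-2\omega$. For $0\le t\le\delta$ the point $x(t):=x+te_a$ lies in $U$, and

$$\Delta_1(x(t))\ge\Delta_1(x)+t-3\omega.\tag{5}$$

For $l=1,2$, $s'\in S_l$ and $b\in A_k\setminus\{a\}$ we have

$$b(x(t)-s')\le\Delta_l(x)+\omega+(1-\gamma)t.\tag{6}$$

For $s'\in S_2$, (4) gives $a(x-s')\le\Delta_2(x)-c+4\omega$, hence $a(x(t)-s')\le\Delta_2(x)$. Together with (6), this yields $\Delta_2(x(t))\le\Delta_2(x)+(1-\gamma)t+2\omega$. Consequently

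$$G(x(t))\ge G(x)+\gamma t-5\omega.\tag{7}$$

If $s'\in S_1$ and $N(x(t)-s')\ge\Delta_1(x(t))-\omega$, then (5) gives $M_k(x(t)-s')\ge\Delta_1(x)+t-5\omega$. When $\gamma t>7\omega$, comparison with (6) shows that $\psi_{k,a}(x(t)-s')\ge\gamma t-7\omega$. Thus

$$\gamma t>7\omega\quad\Longrightarrow\quad x(t)\in O_m.\tag{8}$$

We now make two moves. First start at $x_0$ and use (7) with $S_1$ and $S_2$ interchanged. Along the resulting segment, $G$ goes from $0$ to at most $-\gamma\delta+5\omega<-\gamma\delta/2$. So there is $x$ with $N(x-x_0)\le2\delta$ and $G(x)=-\gamma\delta/2$.

Next start at this $x$. By (7), $G(x(\delta))>0$, so $x(t)\in E$ for some $t\in(0,\delta)$. Since $G$ is $2$-Lipschitz for $N$ and $N(e_a)\le2$, we have $t\ge\gamma\delta/8$. By (8), $x(t)\in O_m$, and $N(x(t)-x_0)\le4\delta$. □

The points that Proposition 2 will produce are of the following kind.

**Definition 3** A point $x$ is a *double point* of $S$ for the norm $N$ if $Q_S(x)=\{s_1,s_2\}$ with $N(2x-s_1-s_2)<2\Delta_S(x)$. In particular $s_1\ne s_2$.

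## 5 Sets without distant double points

We now show that the absence of distant double points forces $h_S$ to imitate the dual norm. We begin with a finite-dimensional lemma, whose first half is the classical indecomposability argument in dual form.

**Lemma 3** *Let $P\subset\mathbb R^3$ be a simple polytope with $0$ in its interior. Let $W$ be the set of vertices of a family of facets whose union is connected. Let $h:\mathbb R^3\to\mathbb R$ be a convex function which agrees on $W$ with no affine function. Then there are a facet $F$ meeting $W$, distinct vertices $\xi_1,\xi_2$ of $F$ and a linear form $\zeta$ such that $h+\zeta$ vanishes at $\xi_1$ and $\xi_2$, and is negative at $(\xi_1+\xi_2)/2$ and at the other vertices of $F$.*

*Proof* Suppose that $h$ is affine on the vertex set of each facet meeting $W$. For $v\in W$, let $\chi_v$ be the affine function agreeing with $h$ at $v$ and its three neighbours. Each facet through $v$ is affinely spanned by $v$ and two of these neighbours, so $\chi_v=h$ at all its vertices. Adjacent vertices $v,v'\in W$ share two facets, whence $\chi_v=\chi_{v'}$. By connectedness $h$ is affine on $W$, a contradiction.

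So $h$ is not affine on the vertex set of some facet $F$ meeting $W$. The least concave majorant on $F$ of its values at these vertices then has two distinct affine pieces adjacent along a diagonal $[\xi_1,\xi_2]$. The average $\chi$ of these two affine functions equals $h$ at $\xi_1,\xi_2$ and exceeds $h$ at the other vertices. The convex function $h-\chi$ is nonpositive on $F$ and not identically zero. Hence it is negative on the relative interior of $F$, which contains $(\xi_1+\xi_2)/2$. As the plane of $F$ misses $0$, the function $-\chi$ extends to a linear form $\zeta$. □

To treat nonseparable spaces, we insert many polytopes into the dual ball at once. The next condition keeps them from interfering with each other.

**Definition 4** A bounded family $(b_i^1,b_i^2,b_i^3)_{i\in I}$ of linearly independent triples in $X^*$ is *separated* if there are a bounded family $(e_i)_{i\in I}$ in $X$ and $\gamma>0$ such that position $3$ is moving and each of the positions $1,2$ is fixed or moving. Here position $l$ is

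- *fixed* if $b_i^l=b^l$ does not depend on $i$, and $b^l(e_i)\ge0$ for all $i$;
- *moving* if $b_i^l(e_i)\ge\gamma$ for all $i$, and $|b_i^l(e_j)|\le b_i^l(e_i)-\gamma$ whenever $j\ne i$.

We denote by $C_i$ the convex cone generated by the $i$th triple.

**Proposition 3** *For each separated family there is a residual set $\mathcal R\subset\mathcal N$ with the following property. Let $N\in\mathcal R$ be faceted, and let $S$ be a nonempty closed bounded set whose double points form a bounded set. If $i\in I$ and $N^*$ is not linear on $C_i$, then $h_S-rN^*$ is linear on $C_i$ for some real $r$.*

*Proof* *Step 1: reductions.* We may split $I$ into countably many parts and treat each part separately.

For $n\ge1$, replace each fixed generator $b^l$ by $b^l+b_i^3/n$. Split $I$ into finitely many parts, on each of which the numbers $b^l(e_i)$ vary by less than $\gamma/(2n)$ for every fixed position $l$. On each part all positions are now moving, with constant $\gamma/(2n)$. The new cones increase with $n$, and their union is dense in $C_i$. If $N^*$ is not linear on $C_i$, it is not linear on these cones for large $n$. The number $r$ and the linear part are then unique, hence independent of $n$, and the conclusion passes to $C_i$ by continuity.

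We may therefore assume that all positions are moving. After another splitting, the maps $T_i\xi:=\sum_l\xi^lb_i^l$ from $\mathbb R^3$ to $X^*$ are uniformly bounded and uniformly bounded below. Decreasing $\gamma$, we find an open cone $C\supset\mathbb R_+^3\setminus\{0\}$ such that

$$(T_i\xi)(e_i)\ge\gamma|\xi|,\qquad|(T_i\xi)(e_j)|\le(T_i\xi)(e_i)-\gamma|\xi|\qquad(\xi\in C,\ j\ne i).\tag{9}$$

By scaling, it suffices to consider sets $S$ which are *normalized for $N$*. By this we mean that $S$ is nonempty and closed, and that $S$ and its double points lie in $\mathbb B_X$.

*Step 2: a locally polyhedral norm.* Fix $L_0\in\mathcal N$ and $\varepsilon\in(0,1)$. Rescaling the vectors $e_i$ and $\gamma$ by a common factor, assume $L_0(e_i)\le\frac12$. The convex bodies

$$B_i:=\{\xi\in\mathbb R^3:L_0^*(T_i\xi)+\varepsilon(T_i\xi)(e_i)\le1\}$$

lie between two fixed balls centred at $0$.

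Let $\eta\in(0,\varepsilon)$ be small. Choose simple polytopes $P_i$ with $(1-\eta)B_i\subset P_i\subset B_i$ whose facets have diameter less than $\eta$. They are obtained by approximating a strictly convex body lying strictly between $(1-\eta)B_i$ and $B_i$. By Blaschke's selection theorem, they can be taken from a finite list.

Let $V_i$ be the set of vertices of $P_i$ lying in $C$. Let $W_i$ be the set of vertices of the facets of $P_i$ that meet $\mathbb R^3_+$. For small $\eta$, all facets meeting $W_i$ lie in $C$. Define

$$L(y):=\max\Big((1-\varepsilon)L_0(y),\ \sup_{i\in I}\max_{\xi\in V_i}|(T_i\xi)(y)|\Big).$$

Then $(1-\varepsilon)L_0\le L\le(1-\varepsilon/2)^{-1}L_0$.

Let $F\subset C$ be a facet of $P_i$, and let $\ell$ be the linear form equal to $1$ on $F$. Since $(1-\eta)\ell\le1$ on $B_i$, we have

$$(1-\eta)\ell(\xi)-\varepsilon(T_i\xi)(e_i)\le L_0^*(T_i\xi)\qquad(\xi\in\mathbb R^3).$$

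By Helly's lemma, the left side equals $(T_i\xi)(w')$ for some $w'$ with $L_0(w')\le1+\eta$. The vector

$$w=w_{i,F}:=\frac{w'+\varepsilon e_i}{1-\eta}$$

satisfies $(T_i\xi)(w)=\ell(\xi)$ for all $\xi$.

We compare the terms defining $L(w)$. For $j\ne i$ and $\xi\in V_j$, (9) gives

$$(1-\eta)|(T_j\xi)(w)|\le(1+\eta)L_0^*(T_j\xi)+\varepsilon(T_j\xi)(e_j)-\varepsilon\gamma|\xi|\le1+2\eta-\varepsilon\gamma|\xi|.$$

The same final bound holds for $-(1-\eta)(T_i\xi)(w)$ when $\xi\in V_i$. Moreover,

$$(1-\varepsilon)L_0(w)\le\frac{(1-\varepsilon)(1+\eta+\varepsilon/2)}{1-\eta}.$$

Finally $\ell<1$ on $V_i\setminus F$, and only finitely many polytopes occur.

Hence, if $\eta$ is small enough, there is $\theta>0$, independent of $i$ and $F$, with this property: the terms $(T_i\xi)(w)$ with $\xi$ a vertex of $F$ equal $1$, and all other terms, with either sign, are at most $1-\theta$. So $L(w_{i,F})=1$, and there is $\rho>0$, independent of $i$ and $F$, such that

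$$L(y)=\max_{\xi\in\operatorname{vert}F}(T_i\xi)(y)\qquad\text{whenever }\|y-w_{i,F}\|\le\rho.\tag{10}$$

*Step 3: approximate rigidity.* We claim that $L$ has a neighbourhood $\mathcal V$ with the following property. For every faceted $N\in\mathcal V$, every $S$ normalized for $N$ and every $i$, the function $h_S\circ T_i$ is within $\varepsilon$ of an affine function on $W_i$.

Otherwise there are counterexamples $(N_n,S_n,i_n)$ with $N_n\to L$. Passing to a subsequence, we may assume that $P_{i_n}=P$ and $W_{i_n}=W$, and that $h_n:=h_{S_n}\circ T_{i_n}$ converges locally uniformly to a sublinear function $h$. This function is not affine on $W$. Take $F,\xi_1,\xi_2,\zeta$ from Lemma 3. Choose $\tau>0$ such that $h+\zeta\le-2\tau$ at $(\xi_1+\xi_2)/2$ and at the remaining vertices $\xi_3,\dots,\xi_m$ of $F$.

Write $b_l:=T_{i_n}\xi_l$, suppressing $n$, and let $K$ bound all the norms $\|b_l\|$. Choose a bounded sequence $(z_n)$ with $(T_{i_n}\xi)(z_n)=\zeta(\xi)$ for all $\xi$. Put

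$$x_n:=z_n+Rw_{i_n,F},$$

where $R$ is so large that $\|z_n\|+2\le R\rho$ and $\|x_n\|>2$ for all $n$. Let $U_n$ be the open ball about $x_n$ of radius $\min(1,\tau/(4K))$. It is disjoint from $\mathbb B_X$.

All estimates below are uniform for $x\in U_n$ as $n\to\infty$. By (10),

$$N_n(x-s)=\max_lb_l(x-s)+o(1)\qquad(s\in\mathbb B_X).\tag{11}$$

The affine functions $\ell_l(x):=b_l(x)+h_n(\xi_l)=\sup_{s\in S_n}b_l(x-s)$ satisfy

$$|\ell_l(x)-R|\le\tfrac\tau4+o(1)\quad(l=1,2),\qquad\ell_l(x)\le R-\tfrac{7\tau}4+o(1)\quad(l\ge3).\tag{12}$$

Consider the nonempty closed sets

$$S^l:=\{s\in S_n:b_l(-s)\ge h_n(\xi_l)-\tau/2\},\qquad l=1,2.$$

Since $h(\xi_1+\xi_2)\le h(\xi_1)+h(\xi_2)-4\tau$, each $s\in S^1$ has $b_2(-s)\le h_n(\xi_2)-7\tau/2+o(1)$, and symmetrically for $S^2$. With (12) this gives

$$b_j(x-s)\le R-\tfrac{7\tau}4+o(1)\qquad(s\in S^l,\ l=1,2,\ j\ne l).\tag{13}$$

Relations (11)–(13) have three consequences for large $n$, farthest distances being taken for $N_n$.

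(a) We have $\Delta_{S^l}=\ell_l+o(1)$ on $U_n$. The function $\ell_1-\ell_2$ is $o(1)$ at $x_n$, and $\|b_1-b_2\|$ is bounded away from $0$. So $\Delta_{S^1}-\Delta_{S^2}$ changes sign in $U_n$, and therefore vanishes somewhere in $U_n$.

(b) For $s\in S_n\setminus(S^1\cup S^2)$ we have $N_n(x-s)\le\max(\Delta_{S^1}(x),\Delta_{S^2}(x))-\tau/4$.

(c) For $s_l\in S^l$, applying (11) to $(s_1+s_2)/2$ gives

$$N_n(2x-s_1-s_2)\le2R-\tfrac{3\tau}2+o(1)\le\Delta_{S^1}(x)+\Delta_{S^2}(x)-\tfrac\tau2.$$

By (a), (c) and Proposition 2, there is $x\in U_n$ at which $\Delta_{S^1}$ and $\Delta_{S^2}$ agree and each is attained exactly once. By (b) and (c), $x$ is a double point of $S_n$. It lies outside $\mathbb B_X$, a contradiction. The claim is proved.

*Step 4: passage to the limit.* Put $\Sigma_i(N):=\{\xi\in\mathbb R^3_+:N^*(T_i\xi)=1\}$. Let $\mathcal O_n$ be the interior of the set of norms $N$ with the following property. For each $i$ there is a finite set, at Hausdorff distance less than $1/n$ from $\Sigma_i(N)$, on which $h_S\circ T_i$ is within $1/n$ of an affine function whenever $N$ is faceted and $S$ is normalized for $N$.

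As $\varepsilon\to0$ in Step 2, we have $L\to L_0$ and $W_i\to\Sigma_i(L_0)$ uniformly in $i$. Also $\Sigma_i(N)\to\Sigma_i(L_0)$ uniformly in $i$ as $N\to L_0$. By Step 3, $L\in\mathcal O_n$ for small $\varepsilon$. Thus $\mathcal O_n$ is dense, and $\mathcal R:=\bigcap_n\mathcal O_n$ is residual.

Let $N\in\mathcal R$ be faceted, let $S$ be normalized, and suppose that $N^*$ is not linear on $C_i$. Then $\Sigma_i(N)$ contains four affinely independent points. So the affine functions obtained for $n=1,2,\dots$ form a bounded sequence. A cluster point $r+\zeta$, with $\zeta$ linear, agrees with $h_S\circ T_i$ on $\Sigma_i(N)$. By homogeneity, $h_S\circ T_i=rN^*\circ T_i+\zeta$ on $\mathbb R^3_+$. □

## 6 Klee's question for generic norms

Fix two linearly independent functionals $g,g'\in X^*$. We shall apply Proposition 3 to cones having $g$ or $-g$ as a generator. The first lemma gives the required behaviour of $N^*$ at $g$.

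**Lemma 4** *For a residual set of norms $N$, the functional $g$ strongly exposes the unit ball of $N$, and $N^*$ is not linear on the cone generated by $g$ and $b$ for any $b\notin\mathbb Rg$.*

*Proof* The norms for which $g$ determines a slice of the unit ball of diameter less than $1/n$ form an open set. To see that it is dense, take $L\in\mathcal N$ and $v$ with $g(v)=1$ and $L(v)\le(1+\varepsilon)/L^*(g)$. The norm

$$x\mapsto\max\big(L(x),\ L(v)|g(x)|+\varepsilon L(x-g(x)v)\big)$$

tends to $L$ as $\varepsilon\to0$, and $g$ strongly exposes its unit ball at $v/L(v)$.

Likewise, the norms satisfying

$$\inf\{N^*(g)+N^*(b)-N^*(g+b):\|b\|\le1,\ \operatorname{dist}(b,\mathbb Rg)\ge1/n\}>0$$

form an open set. By strict convexity of the Euclidean plane, this set contains the norm whose dual is $\big((L^*)^2+\varepsilon\operatorname{dist}(\cdot,\mathbb Rg)^2\big)^{1/2}$. The latter is indeed a dual norm, being weak$^*$ lower semicontinuous. So this set is dense as well. It remains to intersect over $n$. □

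The second lemma supplies enough directions in which to test differentiability. It is in the spirit of Partington's construction [17].

**Lemma 5** *Let $\kappa$ be the least cardinality of a norming subset of $X^*$. There are unit vectors $v_\alpha\in\ker g\cap\ker g'$ and functionals $m_\alpha\in4\mathbb B_{X^*}$, $\alpha<\kappa$, with $m_\alpha(v_\alpha)=1$ and $|m_\beta(v_\alpha)|\le1/20$ for $\beta\ne\alpha$.*

*Proof* The cardinal $\kappa$ is infinite. A bounded set of fewer than $\kappa$ functionals is not norming on $\ker g\cap\ker g'$, since otherwise adding $g$ and $g'$ would make it norming on $X$.

At step $\alpha$, let $Z$ be the span of the earlier vectors. Choose $\Psi\subset\mathbb B_{X^*}$ of cardinality less than $\kappa$ with $\sup_{\psi\in\Psi}|\psi(z)|\ge\|z\|/2$ on $Z$. Take a unit vector $v_\alpha\in\ker g\cap\ker g'$ at which all members of $\Psi$ and all earlier $m_\beta$ have modulus at most $1/20$.

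For $z\in Z$, the number $\delta:=\|v_\alpha-z\|$ satisfies $\delta\ge(1-\delta)/2-1/20$, so $\delta\ge3/10$. The Hahn–Banach theorem gives $m_\alpha\in4\mathbb B_{X^*}$ vanishing on $Z$ with $m_\alpha(v_\alpha)=1$. □

We can now describe the closed sets without distant double points.

**Theorem 1** *Let $X$ be an infinite-dimensional real Banach space with the RNP. There is a residual set $\mathcal G\subset\mathcal N$ such that, for every $N\in\mathcal G$ and every nonempty closed bounded set $S$, at least one of the following holds:*

(a) *The set of double points of $S$ is unbounded;*

(b) *There are $c,u\in X$ and $r\ge0$ with $N(u)=1$, $c\pm ru\in S$, and $\Delta_S(x)=r+N(x-c)$ for all $x\in X$.*

*Proof* *Choice of $\mathcal G$.* Split the family in Lemma 5 into $\kappa$ pairs, written $(m_\alpha,v_\alpha)$ and $(p_\alpha',v_\alpha')$ for $\alpha<\kappa$. Let $\{\varphi_\alpha:\alpha<\kappa\}\subset\mathbb B_{X^*}$ be norming. We use two systems $(p_\alpha,p'_\alpha)_{\alpha<\kappa}$: one with $p_\alpha:=m_\alpha+\varphi_\alpha/20$, the other with $p_\alpha:=m_\alpha-\varphi_\alpha/20$.

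The set $\Pi$ of all the $p_\alpha$ of both systems is norming. Within either system, each functional is at least $19/20$ at its own vector, and at most $1/10$ in modulus at all the other vectors. Hence, for each system and each choice of signs $\epsilon_1,\epsilon_2,\epsilon_3$, the following families are separated:

(I) $(\epsilon_1g,\ \epsilon_2g',\ \epsilon_3p_\alpha)$, with the vectors $\epsilon_3v_\alpha$;

(II) $(\epsilon_1g,\ \epsilon_3p_\alpha+2p_\alpha',\ \epsilon_3p_\alpha-2p'_\alpha)$, with the vectors $\epsilon_3v_\alpha$, and the analogous family with primed and unprimed symbols interchanged.

For a $\beta$-set $A=\{\pm a_i\}$, each choice of signs also gives a separated family:

(III) $(\epsilon_1g,\ \epsilon_2g',\ \epsilon_3a_i)$, with the vectors $\epsilon_3e_i$. Here $i$ ranges over the indices for which $a_i\notin\operatorname{span}\{g,g'\}$ and both $\epsilon_1g$ and $\epsilon_2g'$ are nonnegative at $\epsilon_3e_i$.

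Let $\mathcal R(A)$ be the intersection of the residual set of Lemma 4 with those given by Proposition 3 for these finitely many families. Let $\mathcal G$ be the residual set given by Proposition 1.

Fix $N\in\mathcal G$, with its sequence $(A_k)$. Let $u$ be the point at which $g$ strongly exposes the unit ball of $N$. Let $S$ fail (a), and put $h:=h_S$. By Lemma 4 and Proposition 3, on each cone of type (I) or (II), and each cone of type (III) coming from some $A_k$, the function $h-rN^*$ is linear for some $r$ depending on the cone.

*Differentiability of $h$ at $\pm g$.* Fix $\epsilon_1,\epsilon_2$ and write $g_1:=\epsilon_1g$. Let $D(b)$ be the one-sided derivative of $h$ at $g_1$ in the direction $b$. If $h-rN^*$ is linear on a convex cone containing $g_1$ and $b$, then differentiation along $g_1+tb$ gives

$$D(b)=\epsilon_1r\,b(u)+(h-rN^*)(b).\tag{14}$$

Applied to the cones of type (II), this shows that $D$ is linear on four sectors of the plane $\operatorname{span}\{p_\alpha,p'_\alpha\}$. Their interiors cover the punctured plane, so $D$ is linear on that plane. In particular,

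$$D(p)+D(-p)=0\qquad(p\in\Pi).\tag{15}$$

All cones of types (I) and (III) with signs $\epsilon_1,\epsilon_2$ contain the cone generated by $g_1$ and $\epsilon_2g'$, on which $N^*$ is not linear. They therefore share one value of $r$. With this value, put $H:=h-rN^*$.

By (14) and (15), $H(p)+H(-p)=0$ for $p\in\Pi$. Also $H(g_1\pm tp)=H(g_1)+tH(\pm p)$ for $t>0$. Therefore

$$h(g_1+tp)+h(g_1-tp)-2h(g_1)=r\big(N^*(g_1+tp)+N^*(g_1-tp)-2N^*(g_1)\big).$$

The right side is $o(t)$ uniformly in $p\in\Pi$, because $N^*$ is Fréchet differentiable at $g_1$. Consequently, if $y,y'\in-S$ and $g_1(y),g_1(y')\ge h(g_1)-\delta$, then

$$t\sup_{p\in\Pi}|p(y-y')|\le o(t)+2\delta.$$

Since $\Pi$ is norming, every maximizing sequence for $g_1$ in $-S$ is a Cauchy sequence. So $g_1$ strongly exposes $-S$ at some point $y_1\in-S$, and $D(b)=b(y_1)$ for all $b$.

*Identification of $\Delta_S$.* Put $c:=\epsilon_1ru-y_1$. Then (14) reads

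$$h(b)=rN^*(b)-b(c)\tag{16}$$

on all cones of types (I) and (III) with signs $\epsilon_1,\epsilon_2$. Taking $b=\pm p$ with $p\in\Pi$ gives

$$2rN^*(p)=h(p)+h(-p),\qquad2p(c)=h(-p)-h(p).$$

Thus $r\ge0$, and neither $r$ nor $c$ depends on $\epsilon_1,\epsilon_2$. In particular $c-\epsilon_1ru\in S$ for both signs $\epsilon_1$.

As the signs vary, the cones in (16) cover $\operatorname{span}\{g,g'\}$ and every $A_k$. Hence

$$\sup_{s\in S}M_k(x-s)=\sup_{a\in A_k}\big(a(x)+h(a)\big)=\sup_{a\in A_k}\big(a(x-c)+rN^*(a)\big).$$

Since $M_k\to N$ and $M_k^*=1$ on $A_k$, we have $\sup_{a\in A_k}|N^*(a)-1|\to0$. Letting $k\to\infty$ yields $\Delta_S(x)=r+N(x-c)$. □

In the terminology of [12, Sect. 4], alternative (b) implies that the Mazur hull of $S$ is a ball. The answer to Klee's question now follows, with no strict convexity assumption.

**Theorem 2** *Let $X$ be an infinite-dimensional real Banach space with the RNP. For every norm $N$ in the residual set $\mathcal G$ of Theorem 1, the following hold:*

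(a) *Every closed bounded set with more than one point has at least two farthest points from some point of $X$;*

(b) *Every uniquely remotal set is a singleton.*

*Proof* (a) A double point has two farthest points. If there is none, Theorem 1(b) holds. Then $r>0$, since the set is not a singleton, and $c\pm ru$ are two farthest points from $c$.

(b) Let $S$ be uniquely remotal, and note that $\Delta_{\overline S}=\Delta_S$. Suppose that $\overline S$ has a double point $x$, with farthest points $s_1,s_2$. Put $x':=2x-s_1$. Then $N(x'-s_1)=2\Delta_S(x)$, while

$$N(x'-s)\le\Delta_S(x)+N(x-s)\qquad(s\in\overline S).$$

Hence $Q_{\overline S}(x')\subset\{s_1,s_2\}$, and Definition 3 excludes $s_2$. Since $Q_S(x')\ne\emptyset$, we get $s_1\in S$. Similarly $s_2\in S$, which contradicts uniqueness at $x$.

By Theorem 1, therefore, $\Delta_S=r+N(\cdot-c)$. Let $s$ be the farthest point of $S$ from $c$, and let $s'$ be the farthest point of $S$ from $s$. Then $N(s-c)=r$ and $N(s-s')=2r$, so $N(s'-c)\ge r$. Uniqueness at $c$ gives $s'=s$. Thus $r=0$ and $S=\{c\}$. □

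The RNP cannot be removed from assertion (a). The construction showing this follows Huff and Morris [11].

**Theorem 3** *For an infinite-dimensional real Banach space $X$, the following are equivalent:*

(a) *$X$ has the RNP;*

(b) *For a residual set of equivalent norms, every closed bounded set with more than one point has at least two farthest points from some point;*

(c) *Some equivalent norm has the property in* (b).

*Proof* By Theorem 2 and the Baire property of $\mathcal N$, only (c) $\Rightarrow$ (a) remains. Suppose that $X$ fails the RNP, take $K$ and $\varepsilon$ from (R2), and put $r_m:=\varepsilon(1-2^{-m})/4$. Choose recursively nonempty finite sets $F_m\subset K$, at mutual distances greater than $\varepsilon$, with

$$F_m\subset\operatorname{co}F_{m+1}+\tfrac12(r_{m+1}-r_m)\mathbb B_X.$$

The set $S:=\bigcup_m(F_m+r_m\mathbb B_X)$ is closed and bounded. The supremum of a nonzero functional on its $m$th piece increases strictly with $m$. So no nonzero functional attains its supremum on $S$.

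If $s$ were a farthest point of $S$ from $x$ for some equivalent norm, a functional norming $s-x$ would attain its supremum on $S$ at $s$. Hence $S$ has no farthest points, and (c) fails. □

Finally we combine Theorem 2 with the residuality of rotund norms, due to Fabian, Zajíček and Zizler [10].

**Corollary 1** *Let $X$ be an infinite-dimensional real Banach space.*

(a) *If $X$ is superreflexive, in particular if $X$ is a Hilbert space, then the norms which are uniformly convex, uniformly smooth and satisfy both conclusions of Theorem 2 are residual, hence dense, in $\mathcal N$.*

(b) *If $X$ has the RNP and an equivalent locally uniformly rotund norm, then the locally uniformly rotund norms satisfying both conclusions of Theorem 2 are residual. For these norms $X$ has the NSLUC property.*

*Proof* (a) The norms whose modulus of convexity is positive at $1/n$ form an open set. It is dense, because $(L^2+\varepsilon N_0^2)^{1/2}$ is uniformly convex whenever $N_0$ is. The same argument applies in $X^*$, and by reflexivity $N\mapsto N^*$ is a homeomorphism between the two spaces of norms. So the uniformly convex and uniformly smooth norms are residual. Reflexive spaces have the RNP, and we intersect with $\mathcal G$.

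(b) The locally uniformly rotund norms are residual as soon as one exists, see [10] or [7, Theorem II.4.1]. They have the NSLUC property by [12, Proposition 10]. □

*Remark 1* Theorem 2 does not hold for all norms, even on $\ell_2$. By [3, Theorem 1.1], $\ell_2$ contains a Chebyshev set $A$ whose complement is bounded and contains the open unit ball. Following the inversion argument of [2,14], put $S:=\{a/\|a\|^2:a\in A\}$. For $x\in\ell_2$, let $\rho:=\Delta_S(x)$. As $S$ contains a punctured ball about $0$, the number $k:=\rho^2-\|x\|^2$ is positive. For $a\in A$,

$$\rho^2-\Big\|x-\frac a{\|a\|^2}\Big\|^2=\frac k{\|a\|^2}\Big(\Big\|a+\frac xk\Big\|^2-\frac{\rho^2}{k^2}\Big).$$

The left side has infimum $0$ on $A$ and tends to $k$ as $\|a\|\to\infty$. So the distance from $-x/k$ to $A$ is $\rho/k$, and the farthest points of $S$ from $x$ correspond bijectively to the nearest points of $A$ to $-x/k$. Thus $S$ is uniquely remotal. □

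*Remark 2* The results above do not decide Klee's question for a prescribed norm, such as the usual norm of $\ell_p$ with $p\ne2$. Nor do they decide whether conclusion (b) of Theorem 2 holds for generic norms on spaces without the RNP. □
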